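# Forgetting in Stationary Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliding windows and discount factors protect bandit algorithms against changes of the environment, and are regarded as a pure cost when no change occurs. We show that discounting is in fact beneficial in that case. Consider a logistic bandit with a fixed $d$-dimensional parameter, $T$ rounds and adversarial action sets. The best worst-case regret of an optimistic policy with discount factor $1-1/\tau$ is of order $d(T/\sqrt\tau+\sqrt\tau\log T)$. The optimal memory is therefore $\tau\asymp T/\log T$, and it gives the minimax rate $d\sqrt{T\log T}$. Without forgetting, or with a window of any length, every exploration bonus leads to regret of order at least $d\sqrt T\log T$. The upper bound holds for all generalized linear models with bounded rewards. A refinement adapts to the variance of the optimal actions and improves the leading term of the best published bounds of this type by a factor $\sqrt{\log T}$, which is optimal.

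## 1 Introduction

In a generalized linear bandit (Filippi et al., 2010), a learner repeatedly picks a feature vector $A_t$ from a set $\mathcal A_t\subset\mathbb R^d$ and receives a reward with mean $\mu(A_t^\top\theta^\star)$. The usual strategy is optimistic. It fits $\theta^\star$ by maximum likelihood and adds to each predicted reward a bonus that grows with the *width* of the action, that is, its norm with respect to the inverse design matrix.

To cope with abrupt changes of $\theta^\star$, Russac, Cappé and Garivier (2020) proposed two such policies. SW-GLUCB uses a window of length $\tau$, and D-GLUCB uses a discount factor $\gamma=1-1/\tau$. Their regret bounds have the same polynomial order but differ in one detail. The sum of the squared widths is bounded by about $d(T/\tau)\log\tau$ for the window and by about $d(T/\tau+\log\tau)$ for the discount. The window pays a logarithm every $\tau$ rounds, whereas the discount pays it once.

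This suggests a question: *what is the best discount factor when the parameter never changes?* The expected answer is $\gamma=1$, since all observations are then equally relevant. The correct answer is $1-\gamma\asymp(\log T)/T$. Under an adaptive design, the likelihood can accumulate an overfit of order $d\log T$. An undiscounted estimator keeps this error until the end, while a discounted one sheds it faster than the adversary can rebuild it.

**Related Work.** Forgetting policies were analyzed for finitely many arms by Garivier and Moulines (2008), whose Remark 11 recommends the longest possible window in the absence of breakpoints. They were extended to linear models by Cheung et al. (2019) and Russac et al. (2019). For generalized linear models (GLMs), the results of Russac et al. (2020) were refined by Russac et al. (2021), Wang et al. (2023) and Lee and Oh (2026). All these analyses treat forgetting as a price paid for tracking. Wu (2026) showed that the anytime deviation bound used in several of them is false. We do not use that bound. Keskin and Zeevi (2018) found a different benefit of limited memory in a static problem, namely that it can prevent incomplete learning by greedy controllers.

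For stationary linear bandits with changing action sets, the optimistic algorithm of Abbasi-Yadkori et al. (2011) has regret $O(d\sqrt T\log T)$, and the logarithm in its confidence radius is unavoidable (Lattimore, 2023). The minimax lower bound is $\Omega(d\sqrt{T\log T})$ (Li et al., 2019). Li et al. (2021) come within a factor $\log\log T$ of it with a layered algorithm, for action sets fixed in advance. The rate itself is attained by randomized methods, based on log-determinant barriers (Foster et al., 2020) or on Feel-Good Thompson sampling (Zhang, 2022). A recent randomized algorithm (arXiv:2612.40460) also discounts its precision matrix. Its regret is $O(d\sqrt T)$, a rate that the above lower bound excludes for arbitrary changing action sets.

For GLMs, the sharpest guarantees scale with the total reward variance $\mathcal V_T$ of the optimal actions (Abeille et al., 2021). To our knowledge, the best published leading term for arbitrary action sets is $d\sqrt{\mathcal V_T}\log T$ (Lee et al., 2024), against a lower bound of order $d\sqrt{\mathcal V_T}$.

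**Main Contributions.** We determine how the regret of optimism depends on the discount factor (Theorems 1 and 3). In the logistic model, with $d\ge3$ and $\tau\le T$ at least polynomially large in $d$, the results are as follows.

| Weighting of the past | Best worst-case regret of an optimistic policy |
|---|---|
| No forgetting | $\Theta(d\sqrt T\log T)$ |
| Window of length $\tau$ | $\Omega(dT\log\tau/\sqrt\tau)$, hence $\Omega(d\sqrt T\log T)$ |
| Discount $1-1/\tau$ | $\Theta\big(d(T/\sqrt\tau+\sqrt\tau\log T)\big)$ |
| Discount $1-(\log T)/T$ | $\Theta(d\sqrt{T\log T})$ |

The upper bounds rest on a new anytime inequality for the discounted likelihood (Proposition 1). We also use it to obtain the leading term $d\sqrt{\mathcal V_T\log T}$ without knowledge of $\mathcal V_T$ (Theorem 2), and we show that no policy does better (Theorem 4).

These are worst-case statements with unoptimized constants. The separation in Theorem 3 uses action sets that depend on past rewards, and we do not claim it for action sets fixed in advance.

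## 2 Problem Setting

The horizon $T$ is known. At round $t$, an adversary who knows $\theta^\star$ and the past chooses a nonempty compact set $\mathcal A_t$. The learner picks $A_t\in\mathcal A_t$ and observes $X_t$. We write $\mathcal F_{t-1}$ for the $\sigma$-field of everything that precedes the draw of $X_t$.

**Assumption 1.** All actions satisfy $\|a\|_2\le1$, and $\theta^\star\in\Theta=\{\theta:\|\theta\|_2\le S\}$ with $S\ge1$.

**Assumption 2.** Given $\mathcal F_{t-1}$, the reward has density $\exp(xA_t^\top\theta^\star-b(A_t^\top\theta^\star))$ with respect to a fixed measure on $[0,1]$ that is not a point mass.

The inverse link function is $\mu=\dot b$. Since $\dot\mu$ and $\ddot\mu$ are the second and third central moments of a variable in $[0,1]$, we have $|\ddot\mu|\le\dot\mu\le1/4$. Hence
$$\dot\mu(x)\le e^{|x-y|}\dot\mu(y)\quad\text{for all }x,y.\tag{1}$$
We set
$$c_\mu=\min_{|x|\le S}\dot\mu(x),\qquad \Lambda=1+\log(2ST),\qquad\lambda_0=\frac1{4S^2}.$$
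The loss $\ell_t(\theta)=b(A_t^\top\theta)-X_tA_t^\top\theta$ is convex and $1$-Lipschitz, and satisfies
$$\mathbb E\big[e^{\ell_t(\theta^\star)-\ell_t(\theta)}\mid\mathcal F_{t-1}\big]\le1.\tag{2}$$

Let $A_{t,\star}$ maximize $a^\top\theta^\star$ over $\mathcal A_t$. The regret and the total variance of the optimal actions are
$$R_T=\sum_{t=1}^Tr_t,\quad r_t=\mu(A_{t,\star}^\top\theta^\star)-\mu(A_t^\top\theta^\star),\qquad\mathcal V_T=\sum_{t=1}^T\dot\mu(A_{t,\star}^\top\theta^\star).$$
Throughout, $c$ and $C$ denote positive absolute constants that may change between lines.

## 3 Algorithms

Given $\mathcal F_{t-1}$-measurable factors $\gamma_t\in(0,1]$, the discounted negative log-likelihood is defined by
$$\mathcal L_0=0,\qquad\mathcal L_t=\gamma_t\mathcal L_{t-1}+\ell_t .$$

### 3.1 Constant Discount and Squared Bonus

Fix $\gamma_t=\gamma$ and call $\tau=\min\{T,1/(1-\gamma)\}$ the *memory*. For $\lambda>0$, let
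$$\hat\theta_t=\arg\min_{\theta\in\Theta}\Big\{\mathcal L_{t-1}(\theta)+\frac\lambda2\|\theta\|_2^2\Big\},\qquad W_t=\sum_{s=1}^t\gamma^{t-s}A_sA_s^\top+\frac\lambda{c_\mu}I_d.\tag{3}$$
These are the objective and the design matrix of D-GLUCB. We make two changes to that algorithm: a convex constraint replaces its projection step, and the bonus is the square of the width.

> **Algorithm 1: Sq-D-GLUCB**
>
> **Input:** discount factor $\gamma\in[1/2,1]$.
>
> **Initialize:** $\lambda=c_\mu\lambda_0$ and $\rho=\sqrt{\tau/c_\mu}$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $\mathcal A_t$ and compute $\hat\theta_t$ by (3).
> 2. **Play** $A_t\in\arg\max_{a\in\mathcal A_t}\ \mu(a^\top\hat\theta_t)+\rho\|a\|^2_{W_{t-1}^{-1}}$.
> 3. **Receive** $X_t$ and update $\mathcal L_t$ and $W_t$.

### 3.2 Discounting Driven by the Variance

The second algorithm forgets at a rate proportional to the estimated variance of the reward. It runs in epochs, each with a variance budget $B$.

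> **Algorithm 2: Var-D-GLUCB**
>
> **Input:** probability $\delta$.
>
> **Initialize:** $\beta=3d\Lambda+\log(T/\delta)$ and $B=B_0=d\beta\Lambda^2/c_\mu^2$.
>
> **For** $t=1,\dots,T$:
> 1. Set $\rho=\Lambda^{-1}\sqrt{\beta B/d}$ and $\mathcal C_t=\{\theta\in\Theta:\mathcal L_{t-1}(\theta)\le\min_\Theta\mathcal L_{t-1}+\beta\}$.
> 2. **Play** $A_t$, where $(A_t,\tilde\theta_t)$ maximizes $a^\top\theta-\mathcal L_{t-1}(\theta)/\rho$ over $\mathcal A_t\times\mathcal C_t$.
> 3. Set $v_t=\dot\mu(A_t^\top\tilde\theta_t)$ and $\gamma_t=\exp(-\Lambda v_t/B)$.
> 4. **Receive** $X_t$ and update $\mathcal L_t$.
> 5. **If** the $v_s$ of the current epoch sum to at least $B$, double $B$, reset $\mathcal L_t$ to $0$ and start a new epoch.

For each action, step 2 is a convex program.

*Remark:* The squared bonus and the penalized maximization come from reward-biased maximum likelihood (Kumar and Becker, 1982; Hung et al., 2021). The set $\mathcal C_t$ is a discounted version of the confidence set of Lee et al. (2024). Theorem 3 shows that the squared bonus brings no improvement without discounting.

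## 4 Concentration Bounds and Regret Analysis

The central quantity is the amount by which the discounted likelihood overfits,
$$Q_t=\mathcal L_{t-1}(\theta^\star)-\min_{\theta\in\Theta}\mathcal L_{t-1}(\theta)\ \ge0 .$$
Confidence sets control the maximum of $Q_t$ over time. We control its sum as well.

**Proposition 1.** *Let $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $0\le n\le T$,*
$$Q_{n+1}+\sum_{t=1}^n(1-\gamma_t)Q_t\le d\sum_{t=1}^n\log\frac1{\gamma_t}+d\Lambda+\log\frac1\delta .$$

*Proof sketch.* Without discounting, the likelihood ratio integrated over $\Theta$ is a supermartingale. Discounting raises the ratio to the power $\gamma_t$. This lowers its peak by the factor $e^{-(1-\gamma_t)Q_t}$ and, by log-concavity, spreads it over a volume at most $\gamma_t^{-d}$ times larger. Correcting for both factors restores the supermartingale property. The full proof is in Appendix A.1.

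**Corollary 1.** *For a constant $\gamma\in[1/2,1]$, with probability at least $1-\delta$,*
$$\sum_{t=1}^TQ_t\le2dT+\tau\big(d\Lambda+\log(1/\delta)\big).$$

*Proof.* We have $\log(1/\gamma)\le2(1-\gamma)\le2/\tau$. Proposition 1 thus bounds both $\max_tQ_t$ and $(1-\gamma)\sum_tQ_t$ by $2dT/\tau+d\Lambda+\log(1/\delta)$. Use the first bound if $\tau=T$ and the second otherwise. ∎

For $\tau\le T/\Lambda$, the average of $Q_t$ is therefore of order $d$ under any adaptive design, as in Wilks' theorem for a fixed design. For $\gamma=1$, the design of Appendix C.1 makes it of order $d\log T$.

### 4.1 Analysis of Sq-D-GLUCB

**Theorem 1 (Regret of Sq-D-GLUCB).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_T\le\frac1{\sqrt{c_\mu}}\left[11\,d\Big(\frac T{\sqrt\tau}+\sqrt\tau\,\Lambda\Big)+\sqrt\tau\log\frac1\delta\right].$$

*Proof.* Let $E_t=\|\hat\theta_t-\theta^\star\|_{W_{t-1}}$. On $\Theta$, the Hessian of the objective in (3) is at least $c_\mu W_{t-1}$. Since $\hat\theta_t$ minimizes this objective over $\Theta$,
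$$\frac{c_\mu}2E_t^2\le Q_t+\frac{\lambda S^2}2\le Q_t+1 .$$
As $\mu$ is $1$-Lipschitz, every action satisfies
$$|\mu(a^\top\hat\theta_t)-\mu(a^\top\theta^\star)|\le E_t\|a\|_{W_{t-1}^{-1}}\le\rho\|a\|^2_{W_{t-1}^{-1}}+\frac{E_t^2}{4\rho}.$$
Apply this to $A_{t,\star}$ and to $A_t$, and use the selection rule. Together with $r_t\le1\le2\rho$, this gives
$$r_t\le2\rho\min\big\{1,\|A_t\|^2_{W_{t-1}^{-1}}\big\}+\frac{Q_t+1}{c_\mu\rho}.$$
By Lemma 1 of Appendix A.2, the minima sum to at most $4d(T/\tau+\Lambda)$. By Corollary 1, $\sum_t(Q_t+1)\le3dT+\tau(d\Lambda+\log(1/\delta))$. Substituting $\rho=\sqrt{\tau/c_\mu}$ proves the claim. ∎

**Corollary 2.** *If $T\ge2\Lambda$ and $\gamma=1-\Lambda/T$, then with probability at least $1-\delta$,*
$$R_T\le c_\mu^{-1/2}\Big(22\,d\sqrt{T\Lambda}+\sqrt{T/\Lambda}\,\log(1/\delta)\Big).$$

The algorithm does not depend on $\delta$, so both statements integrate to bounds on $\mathbb E R_T$.

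*Remark:* The exponential family entered only through (2) and boundedness. For a linear bandit with $S=1$ and rewards in $[-1,1]$, inequality (2) holds with $b(x)=x^2/2$ by Hoeffding's lemma. Up to constants, Corollary 2 then applies to discounted least squares. A deterministic index policy thus attains the minimax rate $d\sqrt{T\log T}$, even against adaptive action sets.

### 4.2 Analysis of Var-D-GLUCB

The factor $1/c_\mu$ can be exponential in $S$. The second algorithm removes it from the leading term.

**Theorem 2 (Regret of Var-D-GLUCB).** *With probability at least $1-\delta$,*
$$R_T\le C\Big(\sqrt{d\beta\,\mathcal V_T}+\frac{d\beta\Lambda}{c_\mu}\Big).$$
*For $\delta=1/T$, this is $O\big(d\sqrt{\mathcal V_T\Lambda}+d^2\Lambda^2/c_\mu\big)$.*

Because $1-\gamma_t$ is proportional to the variance, Proposition 1 controls the variance-weighted sum of the $Q_t$, which is the sum that appears in the regret. The remaining difficulty is that predictions on old actions become inaccurate as these actions are forgotten, so their curvature cannot be compared with its value at $\theta^\star$. Squaring the weights in the design matrix compensates for this. The proof is in Appendix B.

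## 5 Lower Bounds

This section concerns the logistic model, with Bernoulli rewards and $\mu(x)=1/(1+e^{-x})$.

### 5.1 Optimistic Policies

Let $S=1$. Fix $\lambda>0$ and a weighting of the past, which is either a discount $\gamma\in(0,1]$ with memory $\tau$ or a window of length $\tau\le T$. Let $\check\theta_t$ minimize over $\mathbb R^d$ the weighted negative log-likelihood plus $\frac\lambda2\|\theta\|_2^2$. Let $W_{t-1}$ be the weighted design matrix, regularized by $(\lambda/c_\mu)I_d$.

We say that $a'$ *dominates* $a$ at round $t$ if
$$a'^\top\check\theta_t>a^\top\check\theta_t\qquad\text{and}\qquad\|a'\|_{W_{t-1}^{-1}}\ge2\|a\|_{W_{t-1}^{-1}}.$$
A policy is *optimistic* if, whenever $\check\theta_t\in\Theta$, it does not play an action dominated by another available action.

This class contains SW-GLUCB, D-GLUCB and Algorithm 1. The bonus may be any nondecreasing function of the width, and this function may be random and depend on the whole history. The factor $2$ also allows widths measured with the Hessian of the objective at any point of $\Theta$.

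**Theorem 3.** *There is an absolute constant $\tau_0$ with the following property. Let $d\ge3$, $\theta^\star=e_1/2$ and $\tau\ge\max\{\tau_0,d^{10},\lambda^{10}\}$. An adversary offering at most two actions per round forces every optimistic policy to have*
$$\mathbb ER_T\ge c\,d\Big(\frac T{\sqrt\tau}+\sqrt\tau\log T\Big)\quad\text{for a discount with memory }\tau,$$
$$\mathbb ER_T\ge c\,\frac{dT\log\tau}{\sqrt\tau}\ge c\,d\sqrt T\log T\quad\text{for a window of length }\tau .$$

*Proof sketch.* The adversary offers a decoy that is orthogonal to the current estimation error. The reward of the decoy is predicted exactly, so playing it does not correct the error, while its noise increases the overfit. The other action is better, but it points in the underestimated direction and is dominated by the decoy. The full proof is in Appendix C.1.

The first bound matches Theorem 1 throughout this range of memories, including $\gamma=1$.

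**Corollary 3.** *Fix $d\ge3$ and $\lambda>0$, and let $T\to\infty$. If a sequence of optimistic policies has worst-case expected regret $O(\sqrt{T\log T})$, then for large $T$ it uses a discount with $1-\gamma\asymp(\log T)/T$.*

Appendix C.2 gives the proof, which also covers the short memories excluded from Theorem 3.

### 5.2 Arbitrary Policies

**Theorem 4.** *Let $d\ge2$, $S\ge1$, $|x_0|\le S/4$ and $v=\dot\mu(x_0)$, and suppose that $vT\ge Cd^2$. For every policy, there are $\theta^\star\in\Theta$ and a deterministic sequence of finite action sets such that $vT/e\le\mathcal V_T\le evT$ and*
$$\mathbb ER_T\ge c\,d\sqrt{vT\log(vT/d^2)} .$$

The leading term of Theorem 2 is therefore optimal as $T\to\infty$, and so is the dependence of Corollary 2 on $d$ and $T$. The proof, in Appendix C.3, adapts the multiscale idea of Li et al. (2019) to logistic rewards.

---

# Supplementary Material

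## A Proofs for the discounted likelihood

### A.1 Proof of Proposition 1

The uniform mixture and the final volume bound follow Lee et al. (2024). Comparing a log-concave integral at two temperatures is a classical device in simulated annealing (Kalai and Vempala, 2006).

Let $F_t=\mathcal L_t-\mathcal L_t(\theta^\star)$ and
$$Z_t=\frac1{\mathrm{vol}(\Theta)}\int_\Theta e^{-F_t(\theta)}\,d\theta .$$
Let $\bar\theta_t$ minimize $F_{t-1}$ on $\Theta$, so that $F_{t-1}(\bar\theta_t)=-Q_t$. The map $\phi(\theta)=\gamma_t\theta+(1-\gamma_t)\bar\theta_t$ sends $\Theta$ into itself and has Jacobian determinant $\gamma_t^d$. By convexity,
$$F_{t-1}(\phi(\theta))\le\gamma_tF_{t-1}(\theta)-(1-\gamma_t)Q_t .$$
Using (2) with Tonelli's theorem, then this inequality and a change of variables,
$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\frac1{\mathrm{vol}(\Theta)}\int_\Theta e^{-\gamma_tF_{t-1}}\le\gamma_t^{-d}e^{-(1-\gamma_t)Q_t}Z_{t-1}.$$
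Hence
$$M_n=Z_n\prod_{t=1}^n\gamma_t^de^{(1-\gamma_t)Q_t}$$
is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, $\max_nM_n\le1/\delta$ with probability at least $1-\delta$.

For $n\le T$, the function $F_n$ is $T$-Lipschitz. It is therefore at most $1-Q_{n+1}$ on the set $\bar\theta_{n+1}+(2ST)^{-1}(\Theta-\bar\theta_{n+1})\subset\Theta$, whose relative volume is $(2ST)^{-d}$. This gives $\log Z_n\ge Q_{n+1}-d\Lambda$. Substituting in $\log M_n\le\log(1/\delta)$ completes the proof. ∎

### A.2 Sum of the squared widths

The following is the discounted potential bound of Russac et al. (2019), with variable factors.

**Lemma 1.** *Let $\alpha_t\in(0,1]$, $\|x_t\|_2\le1$, $U_0=\lambda_0I_d$ and $U_t=\alpha_tU_{t-1}+x_tx_t^\top+(1-\alpha_t)\lambda_0I_d$. For $n\le T$,*
$$\sum_{t=1}^n\min\{1,\|x_t\|^2_{U_{t-1}^{-1}}\}\le2d\sum_{t=1}^n\log\frac1{\alpha_t}+4d\Lambda .$$

*Proof.* Since $U_t\succeq\alpha_t(U_{t-1}+x_tx_t^\top)$,
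$$\log\big(1+\|x_t\|^2_{U_{t-1}^{-1}}\big)\le\log\frac{\det U_t}{\det U_{t-1}}+d\log\frac1{\alpha_t}.$$
Sum over $t$. Then use $\min\{1,u\}\le2\log(1+u)$, the bound $U_n\preceq(\lambda_0+T)I_d$, and $\log(1+4S^2T)\le2\Lambda$. ∎

## B Proof of Theorem 2

**The good event.** Consider an epoch with budget $B\ge B_0$, and number its rounds from $1$. Until the last paragraph, all sums run over this epoch. The definitions and $v_t\le1/4$ give
$$\rho\ge\beta,\qquad\sum_tv_t\le2B,\qquad\sum_t\log\frac1{\gamma_t}\le2\Lambda,\qquad\gamma_t\ge\frac12,\qquad1-\gamma_t\ge\frac{\Lambda v_t}{2B}.$$
There are at most $T$ epochs, and each starts at a stopping time. Apply Proposition 1 from the start of each epoch, at level $\delta/T$. With probability at least $1-\delta$, in every epoch,
$$\max_tQ_t\le\beta\qquad\text{and}\qquad\sum_tv_tQ_t\le\frac{2B\beta}\Lambda.\tag{4}$$
We work on this event. In particular $\theta^\star\in\mathcal C_t$.

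**Optimism.** Fix a round $t$ and let $F=\mathcal L_{t-1}-\mathcal L_{t-1}(\theta^\star)$. Set
$$\xi=\tilde\theta_t-\theta^\star,\qquad g_t=(A_{t,\star}-A_t)^\top\theta^\star,\qquad D=F(\tilde\theta_t)+2Q_t .$$
Since $-Q_t\le F(\tilde\theta_t)\le\beta-Q_t$, we have $Q_t\le D\le2\beta$. Comparing $(A_t,\tilde\theta_t)$ with $(A_{t,\star},\theta^\star)$ in the selection rule gives
$$0\le g_t\le A_t^\top\xi+\frac{2Q_t-D}\rho.\tag{5}$$

**Curvature.** Let $w_s=\gamma_{s+1}\cdots\gamma_{t-1}$ be the weight of round $s<t$, and let $\sigma_s^2=\dot\mu(A_s^\top\theta^\star)$. Since $F(\theta^\star)=0$ and $F(\theta^\star+\xi/2)\ge-Q_t$,
$$D\ge F(\theta^\star+\xi)+F(\theta^\star)-2F(\theta^\star+\xi/2)=\sum_{s<t}w_sJ(A_s^\top\theta^\star,A_s^\top\xi),\tag{6}$$
where the terms containing the rewards have cancelled and
$$J(x,u)=b(x+u)+b(x)-2b(x+u/2)=\int_0^{|u|}\min\{z,|u|-z\}\,\dot\mu(x+z\operatorname{sign}u)\,dz .$$
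For the arguments in (6),
$$J(x,u)\ge\frac{c_\mu u^2}4\qquad\text{and}\qquad J(x,u)\ge\frac{\dot\mu(x)\min\{1,u^2\}}{11}.\tag{7}$$
The second bound follows by restricting the integral to $z\le\min\{1,|u|\}$ and using (1) and $4e<11$.

Let $W_{t-1}=\lambda_0I_d+\sum_{s<t}w_sA_sA_s^\top$. As $\lambda_0\|\xi\|_2^2\le1$, the first bound in (7) yields
$$\|\xi\|^2_{W_{t-1}}\le1+4D/c_\mu\le\zeta:=9\beta/c_\mu.\tag{8}$$
Call a round $s$ *regular* if $\|A_s\|^2_{W_{s-1}^{-1}}\le1/\zeta$. By Lemma 1, the number $N$ of irregular rounds in the epoch satisfies
$$N\le8d\Lambda\zeta=72\sqrt{d\beta B_0}.\tag{9}$$

Let $s<t$ be regular. Since $W_{t-1}\succeq w_s\gamma_sW_{s-1}\succeq\frac{w_s}2W_{s-1}$, inequality (8) gives $(A_s^\top\xi)^2\le2/w_s$. Consequently,
$$\min\{1,(A_s^\top\xi)^2\}\ge\frac{w_s}2(A_s^\top\xi)^2 .$$
Define
$$H_{t-1}=\lambda_0I_d+\sum_{s<t,\ s\text{ regular}}w_s^2\sigma_s^2A_sA_s^\top .$$
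By (6) and the second bound in (7), $\|\xi\|^2_{H_{t-1}}\le22D+1$. Hence
$$A_t^\top\xi\le\frac{22\rho}4\|A_t\|^2_{H_{t-1}^{-1}}+\frac{\|\xi\|^2_{H_{t-1}}}{22\rho}\le6\rho\|A_t\|^2_{H_{t-1}^{-1}}+\frac{D+1}\rho .$$
When this is inserted in (5), the term $D$ cancels:
$$g_t\le6\rho\|A_t\|^2_{H_{t-1}^{-1}}+\frac{2Q_t+1}\rho.\tag{10}$$

**Regret of an epoch.** Suppose that $t$ is regular. Then $|A_t^\top\xi|\le1$ by (8), and $g_t\le1+Q_t/\rho\le2$ by (5). Inequality (1) gives
$$r_t\le e^2\sigma_t^2g_t,\qquad\sigma_t^2\le ev_t,\qquad v_t\le e^3\dot\mu(A_{t,\star}^\top\theta^\star).\tag{11}$$
Combining this with (10) and $r_t\le1$,
$$r_t\le6e^2\rho\min\big\{1,\|\sigma_tA_t\|^2_{H_{t-1}^{-1}}\big\}+\frac{e^3v_t(2Q_t+1)}\rho .$$
Apply Lemma 1 with $\alpha_t=\gamma_t^2$ and $x_t=\sigma_tA_t\mathbf 1\{t\text{ regular}\}$. Over the regular rounds, the minima sum to at most $12d\Lambda$. By (4) and $\beta\ge3\Lambda$, we have $\sum_tv_t(2Q_t+1)\le5B\beta/\Lambda$. With (9), the regret of the epoch is at most
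$$72e^2\rho d\Lambda+\frac{5e^3B\beta}{\rho\Lambda}+N\le C\sqrt{d\beta B}.$$

**Sum over the epochs.** The budgets double, so $R_T\le C\sqrt{d\beta B'}$, where $B'$ is the budget of the last epoch. If $B'>B_0$, the previous epoch exhausted its budget. Then (9) and (11) give
$$B'/2\le e^3\mathcal V_T+18\sqrt{d\beta B_0}\le e^3\mathcal V_T+18B_0 .$$
In all cases $B'\le C(\mathcal V_T+B_0)$. Since $\sqrt{d\beta B_0}=d\beta\Lambda/c_\mu$, the theorem follows. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 3

Adaptive designs that inflate the error of least squares appear in Lattimore (2023) and in the preprint of Chen, Qian, Rakhlin and Zhivotovskiy. We borrow this idea and turn the error into regret.

Here $c_\mu=\dot\mu(1)\in[1/6,1/4]$. Several inequalities below use that $d,\lambda\le\tau^{1/10}$ and that $\tau_0$ is large. We first treat a discount, for which $1-\gamma\le1/\tau$. Set
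$$N=\lceil\sqrt\tau\rceil,\qquad h^2=(d-2)\Big(\frac{1-\gamma}2+\frac{\log\tau}{20T}\Big).$$
Considering separately the cases $\tau=T$ and $\tau=1/(1-\gamma)$ gives
$$c\,d\Big(\frac1\tau+\frac{\log\tau}T\Big)\le h^2\le\frac{d\log\tau}\tau.\tag{12}$$

**The adversary.** Time is cut into blocks of $\lfloor\tau/4\rfloor$ rounds. There are at least $T/\tau$ complete blocks, and leftover rounds offer $\{0\}$. A block starts with $dN$ *forced rounds*, in which each singleton $\{e_1\},\dots,\{e_d\}$ is offered $N$ times. Its remaining rounds, at least $\tau/5$ of them, are *attack rounds*. Weights within a block exceed $1/2$, so $W_{t-1}\succeq(N/2)I_d$ in attack rounds.

We show by induction that every action played is equal to $e_1$ or orthogonal to it. Under this hypothesis, the objective splits into a function of the first coordinate and a function of the others, and we can write
$$\check\theta_t=(x_t,y_t),\qquad W_{t-1}=\mathrm{diag}(u_t,U_t),\qquad q_t=\|y_t\|_{U_t},$$
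with $y_t\in\mathbb R^{d-1}$.

In an attack round with $\|\check\theta_t-\theta^\star\|_2\ge1/2$, the adversary offers $\{0\}$. Otherwise the round is called *active*. The adversary then considers the plane spanned by eigenvectors of $U_t$ for its two smallest eigenvalues. In this plane it picks $z_t$ with $z_t^\top y_t=0$ and $\|z_t\|_{U_t^{-1}}=h$. It offers
$$a_t^-=(0,z_t),\qquad a_t^+=\frac h4\Big(\min\{q_t,\sqrt N\},\ -\frac{U_ty_t}{q_t}\Big),$$
omitting $a_t^+$ if $q_t=0$.

In an active round, $\check\theta_t\in\Theta$ and $0<x_t<1$. If $q_t>0$, then
$$(a_t^+)^\top\check\theta_t=\frac h4\big(x_t\min\{q_t,\sqrt N\}-q_t\big)<0=(a_t^-)^\top\check\theta_t,$$
$$\|a_t^+\|^2_{W_{t-1}^{-1}}\le\frac{h^2}{16}\Big(\frac N{u_t}+1\Big)\le\frac{h^2}4 .$$
Thus $a_t^-$ dominates $a_t^+$ and is played, which closes the induction.

**The actions are admissible.** The second smallest eigenvalue of $U_t$ is at most $\operatorname{tr}(W_{t-1})/(d-2)$. Hence $\|z_t\|_2^2\le h^2\operatorname{tr}(W_{t-1})/(d-2)$. Moreover,
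$$\gamma+\frac{h^2}{d-2}\le e^{-(1-\gamma)/2}\,\tau^{1/(20T)} .$$
It follows that in every round
$$\operatorname{tr}W_t\le e^{-(1-\gamma)/2}\,\tau^{1/(20T)}\operatorname{tr}W_{t-1}+6(1-\gamma)d\lambda+\mathbf 1\{t\text{ forced}\}.$$
If $\tau=T$, there are at most five blocks. Otherwise, the factors $e^{-(1-\gamma)/2}$ multiply to at most $e^{-1/10}$ over each block. In both cases, unrolling the recursion gives
$$\operatorname{tr}W_t\le C\tau^{1/20}d(\lambda+N)\le C\tau^{13/20}\le\tau^{2/3}.\tag{13}$$
Both offered actions have width at most $h$. Their squared Euclidean norms are therefore at most $h^2\tau^{2/3}\le1$, by (12). Since $\theta^\star=e_1/2$, an active round costs
$$r_t\ge\frac{c_\mu h}8\min\{q_t,\sqrt N\}.\tag{14}$$

**Attack rounds are usually active.** Fix a block with last round $t_1$, and let $\eta_s=X_s-\mu(A_s^\top\theta^\star)$. The process $\sum_{s\le t}\gamma^{t_1-s}\eta_sA_s$, for $t\le t_1$, is a martingale. Its second moment is at most $\mathbb E\operatorname{tr}W_{t_1}\le\tau^{2/3}$. By Doob's inequality, its norm stays below $2\tau^{1/3}$ with probability at least $3/4$.

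On this event, in every attack round $t$ of the block, the gradient of the penalized objective at $\theta^\star$ satisfies
$$\Big\|\lambda\theta^\star-\sum_{s<t}\gamma^{t-1-s}\eta_sA_s\Big\|_2\le\lambda+4\tau^{1/3}<\frac{c_\mu N}4 .$$
The objective is convex, and it is $(c_\mu N/2)$-strongly convex on the ball of radius $1/2$ around $\theta^\star$. Its outward derivative is thus positive on the boundary of this ball, and its minimizer lies in the interior. With probability at least $3/4$, all the attack rounds of the block are therefore active.

**The error grows.** Let $G_t(y)$ be the part of the penalized objective at round $t$ that depends on the last $d-1$ coordinates, normalized by $G_t(0)=0$. Let $P_t=-G_t(y_t)=-\min G_t$. Since $\lambda I\preceq\nabla^2G_t\preceq U_t/4$,
$$\frac\lambda2\|y_t\|_2^2\le P_t\le\frac{q_t^2}8.\tag{15}$$
In an active round, let $\varepsilon=2X_t-1\in\{-1,1\}$. Then
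$$G_{t+1}(y)=\gamma G_t(y)+(1-\gamma)\frac\lambda2\|y\|_2^2+f(z_t^\top y),$$
where $f(u)=b(u)-b(0)-X_tu\le-\varepsilon u/2+u^2/8$.

Evaluate this at $y=y_t+\varepsilon U_t^{-1}z_t$. We have $\|y-y_t\|_{U_t}=h$, and $z_t^\top y=\varepsilon h^2$ because $z_t^\top y_t=0$. The three terms satisfy
$$G_t(y)\le-P_t+\frac{h^2}8,\qquad\frac\lambda2\|y\|_2^2\le2P_t+\frac{h^2}4,\qquad f(z_t^\top y)\le-\frac{3h^2}8 .$$
Whatever the reward, it follows that
$$P_{t+1}\ge\Big(1-\frac3\tau\Big)P_t+\frac{h^2}8 .$$
For $k\le\tau/4$ we have $(1-3/\tau)^k\ge1/4$. After $k$ consecutive active rounds, this gives $P_t\ge kh^2/32$, and then $q_t\ge h\sqrt k/2$ by (15). Also $kh^2\le N$ by (12). By (14), the next active round costs at least $c_\mu h^2\sqrt k/16$.

**Conclusion for a discount.** A block whose attack rounds are all active costs at least $ch^2\tau^{3/2}$. Summing over the blocks and using (12),
$$\mathbb ER_T\ge c\,Th^2\sqrt\tau\ge c\,d\Big(\frac T{\sqrt\tau}+\sqrt\tau\log\tau\Big).$$
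Since $\log T\le\log\tau+T/\tau$, this proves the first bound.

**Windows.** Alternate between $\tau$ rounds of the above construction, with $\gamma=1$ and horizon $\tau$, and $\tau$ rounds offering $\{0\}$. Null actions affect neither the estimator nor the design matrix. During each copy of the construction, both therefore coincide with their undiscounted versions started at the beginning of that copy.

There are at least $T/(3\tau)$ complete copies, and each costs at least $cd\sqrt\tau\log\tau$ in expectation. Finally, $\log\tau/\sqrt\tau$ is decreasing for $\tau\ge e^2$, which gives the last inequality of the theorem. ∎

### C.2 Proof of Corollary 3

Let $\tau_1=\lceil\max\{\tau_0,d^{10},\lambda^{10}\}\rceil$. For $\tau\ge\tau_1$, Theorem 3 rules out windows. For a discount, it requires both $T/\sqrt\tau$ and $\sqrt\tau\log T$ to be $O(\sqrt{T\log T})$. This means that $\tau=1/(1-\gamma)\asymp T/\log T$.

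It remains to exclude $\tau<\tau_1<T$. Let $\epsilon=\min\{1,\lambda/\tau_1\}$ and $\theta^\star=e_1/2$. The adversary repeats a cycle in which it offers $\{\epsilon e_1\}$ for $\tau_1$ rounds and then $\{0,-\epsilon e_1\}$ once. The weights sum to at most $\tau$, so the first-order condition gives $\|\check\theta_t\|_2\le\tau\epsilon/\lambda\le1$ in every round.

With probability at least $3^{-\tau_1}$, the first $\tau_1$ rewards of a cycle are all zero. These rounds carry more than half of the total weight, so the derivative of the objective at $0$ in the direction $e_1$ is positive. The first coordinate of $\check\theta_t$ is then negative. The action $-\epsilon e_1$ dominates $0$ and is played, at a cost of at least $c_\mu\epsilon/2$. The expected regret is thus linear in $T$, uniformly over $\tau<\tau_1$. ∎

### C.3 Proof of Theorem 4

Set
$$p=d-1,\quad K=\frac{vT}{d^2},\quad J=\Big\lfloor\frac{\log K}{10}\Big\rfloor,\quad n=\Big\lfloor\frac TJ\Big\rfloor,\quad\epsilon=\frac1{4\sqrt{nv}} .$$
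For $K$ large enough, $J\ge1$ and $\epsilon p8^J\le\sqrt J\,K^{-1/4}\le1/2$.

**The instances.** Draw $\omega_1,\dots,\omega_J$ independently and uniformly from $\{-1,1\}^p$. Let
$$\vartheta_j=\frac1{\sqrt p}\sum_{i\le j}8^{-i}\omega_i,\qquad\theta^\star=(S/2,\vartheta_J).$$
Then $\|\vartheta_j\|_2\le1/7$ and $\theta^\star\in\Theta$.

There are $J$ stages of $n$ rounds. In stage $j$, the actions are indexed by $y\in\{-1,1\}^p$:
$$a_j(y)=\Big(\frac2S\big(x_0-z^\top\vartheta_{j-1}\big),\ z\Big),\qquad z=\epsilon\sqrt p\,8^jy .$$
We have $\|z\|_2\le1/2$, and the first coordinate is at most $1/2+1/7$ in absolute value. The actions thus lie in the unit ball. Leftover rounds offer the single action $(2x_0/S,0)$. By construction,
$$a_j(y)^\top\theta^\star=x_0+\epsilon\sum_{i\ge j}8^{j-i}\,y^\top\omega_i.\tag{16}$$
All these values lie in $[x_0-1,x_0+1]$, where $v/e\le\dot\mu\le ev$ by (1). This proves the claim on $\mathcal V_T$.

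In (16), the coefficient of $y_k$ has the sign of $\omega_{j,k}$ and magnitude at least $6\epsilon/7$. The optimal choice in stage $j$ is therefore $y=\omega_j$, and each wrong coordinate adds at least $v\epsilon/e$ to the regret of the round.

**Indistinguishability.** Flip the single sign $\omega_{j,k}$. The action sets of stages $1,\dots,j$ do not change. In stage $i\le j$, the value $a_i(y)^\top\theta^\star$ moves by $2\epsilon8^{i-j}$. The Kullback–Leibler divergence between the two laws of the history up to the end of stage $j$ is thus at most
$$n\sum_{i\le j}\frac{ev}2\big(2\epsilon8^{i-j}\big)^2\le6nv\epsilon^2\le\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. On average over the signs, each coordinate is therefore wrong with probability at least $1/4$ in each round of stage $j$.

The average regret is consequently at least
$$Jn\cdot\frac p4\cdot\frac{v\epsilon}e=\frac{Jp\sqrt{nv}}{16e}\ge c\,d\sqrt{vT\log K}.$$
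Some fixed choice of the signs attains this bound, and it determines the action sets in advance. ∎
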